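\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Primal}{\textnormal{\textsc{Primal}}}
\newcommand{\Dual}{\textnormal{\textsc{Dual}}}

\title{A short proof of asymptotic normality for\\
identification bounds in choice modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a choice model with an unrestricted distribution of preferences, the largest
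counterfactual choice probability consistent with the data is the value of a
linear program over probability measures. Scheid, Wan, Aridor, Kallus, and Bibaut
proved that the studentized plug-in estimator of this bound is asymptotically
standard normal when the program has a nondegenerate maximizer. We give a short,
self-contained proof. We interpolate the target at the atoms of the maximizer,
and one exchange step of the simplex method shows that the interpolant solves the
dual program. No separation or duality theorem is needed. With probability
tending to one, the estimation error is then a finite sum of independent centered
sample means, and the ordinary central limit theorem applies. The argument
dispenses with two of the five assumptions of the original theorem.
\end{abstract}

\section{Introduction}

Choice models are often asked to predict demand under a menu that nobody has been
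offered. In a mixture model such as the mixed multinomial logit
\citep{mcfadden2000}, the prediction is the mean of a known function $g$ under an
unknown distribution of preferences. The menus that were offered reveal only
finitely many other means under that distribution, so the prediction is in
general only partially identified \citep{manski2003}.

\citet{scheid2026} develop inference for the endpoints of the identified set. The
upper endpoint is the value $V(b)$ of a linear program whose right-hand side $b$
is a vector of choice probabilities. Their main inferential result, Theorem~3 of
their paper, says that replacing $b$ by observed frequencies gives an estimator
that is asymptotically standard normal after studentization. Their proof and the
results it rests on use ten auxiliary lemmas. A dual solution is obtained from a
supporting hyperplane to the closure of a moment set. This requires showing that
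the optimum lies on the boundary of that closure, that the hyperplane is not
vertical, and that it has the right orientation. The last step uses the
assumption that $g$ is outside the span of the constraint functions.
Complementary slackness then gives local linearity of $V$, and a Lindeberg
argument for triangular arrays gives the limit law.

In this paper we reverse the order of that argument. Nondegeneracy supplies a
maximizer with just enough atoms to interpolate $g$ by an affine function of the
constraints, so a candidate for the dual solution can be written down at the
start. If $g$ exceeded the interpolant at some preference value, then moving a
little mass to that value and reweighting the atoms would improve the maximizer.
The interpolant therefore dominates $g$. Strong duality, dual uniqueness, and
local linearity all follow from one chain of inequalities
(Theorem~\ref{thm:linear}). For the limit law, we group the observations by menu.
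Each group is an i.i.d.\ sample from a distribution that does not change with the
sample size, so there is no Lindeberg condition to check.

The outcome is Theorem~\ref{thm:normal}, which is Theorem~3 of
\citet{scheid2026} without their span condition (their Assumption~1) and without
their dual stability condition (their Assumption~4). Beyond linear algebra, the
proof uses only the weak law of large numbers, the i.i.d.\ central limit theorem,
and the continuous mapping and Slutsky theorems \citep[Chapter~2]{vaart1998}. We
do not revisit their likelihood representation or their EM algorithm, which play
no role in the limit theorem.

\subsection*{Related literature}

The proof draws on two lines of work.

\paragraph{Linear programming and moment problems.}
The exchange step is classical. It is the pivot of the simplex method
\citep{dantzig1951}, and it gives the textbook proof that the reduced costs at a
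nondegenerate optimal basis have the right sign
\citep[Section~3.1]{bertsimas1997}. \citet{glashoff1983} and \citet{anderson1987}
develop it for semi-infinite programs. Theorem~\ref{thm:linear} is the version of
this fact for probability measures, and we claim no novelty for the device. Our
contribution is to show that it replaces all of the convex analysis in
\citet{scheid2026}. One could instead quote duality for the general moment
problem at an interior moment vector \citep{isii1962,kemperman1968,shapiro2001}.
That route moves the separation argument into a citation, and still has to
identify the dual solution and prove it locally constant.

\paragraph{Inference on values of linear programs.}
The model, estimator, variance formula, and nondegeneracy condition below are
those of \citet{scheid2026}. For finite-dimensional programs, \citet{klatt2020}
derive limit laws for solutions and values by tracking optimal bases, and
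\citet{benmichael2025} uses nondegeneracy to obtain normal limits for bounds
defined by conditional programs. \citet{budanova2026} reduce inference on the
value of a finite program to feasibility testing. \citet{botosaru2026} treat
models that are linear in a latent measure and build confidence sets with a
penalized bootstrap. These last two papers proceed through tests, whereas our
subject is the Wald statistic.

\subsection*{Notation}

We write $[m]=\{1,\ldots,m\}$, $\delta_\beta$ for the unit mass at $\beta$, and
$\mathbf{1}\{\cdot\}$ for an indicator. The law $\Ncal(0,v)$ is the unit mass at
zero when $v=0$. The supremum of an empty set is $-\infty$.

\section{Setting}

\paragraph{Design and data.}
There are $J$ alternatives and $T$ decision points. A \emph{menu} (a choice set
tuple) is a product of $T$ nonempty subsets of $[J]$. In a sample of size $N$,
unit $i$ faces a nonrandom menu $a_i^N$ and chooses $Y_i^N\in a_i^N$. Let
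$\Dcal^N$ be the set of menus that occur. For $a\in\Dcal^N$, let $n_a$ be the
number of units facing $a$, and put $e^N(a)=n_a/N$. Let $\Mcal^{np,N}$ be the set
of all distributions on $a_1^N\times\cdots\times a_N^N$.

\paragraph{Preferences and choice kernel.}
Preferences range over an arbitrary measurable space $\Bcal$, and $\Qcal$ is the
set of probability measures on it. For each preference $\beta$ and menu $a$, the
\emph{choice kernel} $s(\beta,a,\cdot)$ is a probability mass function on $a$,
measurable in $\beta$. Drawing the preferences of the units independently from
$Q\in\Qcal$ gives the data distribution
\begin{equation}\label{eq:model}
P_Q^N(y_1,\ldots,y_N)=\prod_{i=1}^N\int s(\beta,a_i^N,y_i)\,dQ(\beta).
\end{equation}

\begin{definition}[Realizability]
A distribution $P^N\in\Mcal^{np,N}$ is \emph{realizable} if $P^N=P_Q^N$ for some
$Q\in\Qcal$.
\end{definition}

\paragraph{Target.}
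Fix a measurable $g\colon\Bcal\to[0,1]$, for instance
$g=s(\cdot,a^\star,y^\star)$ for a menu $a^\star$ outside the design. The upper
identification bound is
\[
\Psi^{+,N}(P^N)=\sup\Big\{\int g\,dQ\colon Q\in\Qcal,\ P_Q^N=P^N\Big\}.
\]
The lower bound is handled by replacing $g$ with $1-g$.

\section{Von Mises expansion of the upper bound}

\paragraph{Moments.}
Consider the span of the constant $1$ and the functions $s(\cdot,a,y)$ with
$a\in\Dcal^N$ and $y\in a$. Choose pairs $(a(l),y(l))$, $l\in[d]$, such that $1$
and the functions $t_l=s(\cdot,a(l),y(l))$ form a basis of it, and write
$t=(t_1,\ldots,t_d)^\top$. The same pairs are used for all designs with the same
set of menus. The \emph{moment vector} $b^N(P)\in\RR^d$ of $P\in\Mcal^{np,N}$ has
coordinates
\[
b_l^N(P)=\frac{1}{n_{a(l)}}\sum_{i\colon a_i^N=a(l)}P\big(Y_i^N=y(l)\big).
\]

\paragraph{Primal and dual programs.}
For $x\in\RR^d$, consider
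\begin{align*}
\Primal(x)\colon\quad&\sup_{Q\in\Qcal}\ \int g\,dQ
 &&\text{subject to }\int t\,dQ=x,\\
\Dual(x)\colon\quad&\inf_{\lambda\in\RR^d,\,\nu\in\RR}\ \lambda^\top x+\nu
 &&\text{subject to }\lambda^\top t(\beta)+\nu\geq g(\beta)
   \text{ for all }\beta\in\Bcal.
\end{align*}
Let $V(x)$ be the value of $\Primal(x)$, and put
$\tilde\Psi^{+,N}(P)=V(b^N(P))$. When $\Dual(x)$ has a unique minimizer, we
denote it by $(\lambda(x),\nu(x))$. At realizable distributions,
$\tilde\Psi^{+,N}$ agrees with $\Psi^{+,N}$. This is Theorem~1 of
\citet{scheid2026}, and we reprove it in Lemma~\ref{lem:moments}.

\begin{definition}[Nondegeneracy]\label{def:nondeg}
A vector $b\in\RR^d$ is \emph{nondegenerate} if $\Primal(b)$ has a maximizer
$\sum_{k=1}^{d+1}q_k\delta_{\beta_k}$ for which every $q_k$ is positive and
\[
M=\begin{bmatrix}t(\beta_1)&\cdots&t(\beta_{d+1})\\1&\cdots&1\end{bmatrix}
\]
is invertible. A distribution $P^N$ is nondegenerate if $b^N(P^N)$ is.
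\end{definition}

\begin{restatable}{theorem}{thmlinear}\label{thm:linear}
Let $b$ be nondegenerate. There exist an open set $U\subseteq\RR^d$ containing
$b$ and a pair $(\lambda,\nu)$ such that, for every $x\in U$, this pair is the
unique minimizer of $\Dual(x)$ and
\[
V(x)=\lambda^\top x+\nu.
\]
\end{restatable}

\begin{remark}
Taking $b=b^N(P^N)$ gives the exact expansion
\[
\tilde\Psi^{+,N}(P)-\tilde\Psi^{+,N}(P^N)=\lambda^\top\{b^N(P)-b^N(P^N)\}
\quad\text{whenever } b^N(P)\in U.
\]
Theorem~\ref{thm:linear} thus contains Proposition~1 and Theorem~2 of
\citet{scheid2026}, without their hypothesis that
$g\notin\operatorname{Span}\{1,t_1,\ldots,t_d\}$.
\end{remark}

\section{Inference}

For each $N$, let $(Y_1^N,\ldots,Y_N^N)$ have distribution
$P^N\in\Mcal^{np,N}$, and let $P_N$ be the unit mass at this sample. Then
$b^N(P_N)$ is a vector of observed choice frequencies, and the plug-in estimator
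is $\tilde\Psi^{+,N}(P_N)$. For $x,\lambda\in\RR^d$, define
\[
v_a(x,\lambda)=\sum_{l\colon a(l)=a}x_l\lambda_l^2
-\Big(\sum_{l\colon a(l)=a}x_l\lambda_l\Big)^2.
\]
The variance estimator is
\[
\sigma_N^2(P_N)=\sum_{a\in\Dcal^N}
\frac{v_a\big(\hat b,\lambda(\hat b)\big)}{e^N(a)},
\qquad\text{where }\hat b=b^N(P_N).
\]
The following are Assumptions~2, 3, and~5 of \citet{scheid2026}.

\begin{assumption}\label{ass:design}
For all large $N$, the set $\Dcal^N$ equals a fixed finite set $\Dcal$. For each
$a\in\Dcal$, $e^N(a)$ converges to a limit $e(a)>0$.
\end{assumption}

In particular $d$, $t$, and the two programs do not depend on $N$ once $N$ is
large.

\begin{assumption}\label{ass:moments}
There are $b,\lambda\in\RR^d$ such that $b^N(P^N)=b$ and
$\lambda(b^N(P^N))=\lambda$ for all large $N$ at which $\Dual(b^N(P^N))$ has a
unique minimizer.
\end{assumption}

\begin{assumption}\label{ass:variance}
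The number $\sigma^2=\sum_{a\in\Dcal}v_a(b,\lambda)/e(a)$ is positive.
\end{assumption}

\begin{restatable}{theorem}{thmnormal}\label{thm:normal}
Let $P^N$ be realizable and nondegenerate for all large $N$. Under
Assumptions~\ref{ass:design}--\ref{ass:variance}, the ratio below is well defined
with probability tending to one, and
\[
\sqrt N\,\frac{\tilde\Psi^{+,N}(P_N)-\Psi^{+,N}(P^N)}{\sigma_N(P_N)}
\xrightarrow{d}\Ncal(0,1).
\]
\end{restatable}

\begin{remark}
Assumption~4 of \citet{scheid2026} requires the expansion to hold, with a
constant dual solution, on a neighborhood whose radius does not shrink with $N$.
Their Lemma~1 verifies this under the span condition when one preference
distribution generates the data for all large $N$, by noting that a fixed moment
vector gives a fixed neighborhood. We use the same observation.
Assumption~\ref{ass:moments} already fixes the moment vector, so no stability
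hypothesis is required.
\end{remark}

\section{Conclusions}

At a nondegenerate maximizer, the upper identification bound is locally the
affine interpolant of the target at the optimal atoms. One exchange of mass
proves this on any measurable preference space, and inference on the bound
becomes inference on a stratified sample mean. The exchange uses both the
positivity of the weights and the invertibility of $M$. Like the original
theorem, it says nothing about programs that have no nondegenerate maximizer.

\appendix

\section{Supporting lemma}

Since $1,t_1,\ldots,t_d$ is a basis, for each $a\in\Dcal^N$ and $y\in a$ there is
a unique affine function $p_{a,y}\colon\RR^d\to\RR$ with
$s(\beta,a,y)=p_{a,y}(t(\beta))$ for all $\beta\in\Bcal$.

\begin{lemma}\label{lem:moments}
Let $P^N$ be realizable, with moment vector $b$. Under $P^N$ the choices are
independent, and a unit facing $a$ chooses $y$ with probability $p_{a,y}(b)$.
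Moreover, $\Psi^{+,N}(P^N)=V(b)$.
\end{lemma}

\begin{proof}
Affine functions commute with integration against a probability measure. Hence,
by \eqref{eq:model}, every $Q\in\Qcal$ satisfies
\[
P_Q^N(y_1,\ldots,y_N)=\prod_{i=1}^Np_{a_i^N,y_i}\Big(\int t\,dQ\Big),
\qquad b^N(P_Q^N)=\int t\,dQ.
\]
Taking a $Q$ that realizes $P^N$ gives the first claim. The two identities then
show that, for any $Q$, we have $P_Q^N=P^N$ if and only if $\int t\,dQ=b$. So
$\Psi^{+,N}(P^N)$ and $V(b)$ are suprema of the same set.
\end{proof}

\section{Proof of the von Mises expansion}

\thmlinear*

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $q_k$, $\beta_k$, and $M$ from Definition~\ref{def:nondeg}. For
$x\in\RR^d$, put
\[
w(x)=M^{-1}\begin{bmatrix}x\\1\end{bmatrix},\qquad
Q_x=\sum_{k=1}^{d+1}w_k(x)\,\delta_{\beta_k},\qquad
\ell(x)=\int g\,dQ_x.
\]
The function $\ell$ is affine, say $\ell(x)=\lambda^\top x+\nu$. By the
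definition of $M$, the signed measure $Q_x$ has total mass one and
$\int t\,dQ_x=x$. It is therefore feasible for $\Primal(x)$ whenever $x$ lies in
the open set
\[
U=\{x\in\RR^d\colon w_k(x)>0\text{ for all }k\}.
\]
Feasibility of the given maximizer means that $w_k(b)=q_k$ for all $k$. Thus
$b\in U$, and $Q_b$ is that maximizer.

\medskip\noindent\textbf{Step 1: Exchange of mass.}
Fix $\beta\in\Bcal$ and consider
\[
Q_b+\varepsilon\big(\delta_\beta-Q_{t(\beta)}\big).
\]
The measures $\delta_\beta$ and $Q_{t(\beta)}$ have the same mass and the same
integral of $t$. For small $\varepsilon>0$, the weights
$q_k-\varepsilon w_k(t(\beta))$ are all positive. The displayed measure is then
feasible for $\Primal(b)$, and its objective value is
$\int g\,dQ_b+\varepsilon\{g(\beta)-\ell(t(\beta))\}$. Since $Q_b$ is a
maximizer, $g(\beta)\leq\ell(t(\beta))$. As $\beta$ was arbitrary,
$(\lambda,\nu)$ is dual feasible.

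\medskip\noindent\textbf{Step 2: Value and uniqueness.}
Let $(\lambda',\nu')$ be any dual feasible pair, and put
$h(x)=\lambda'^\top x+\nu'$. Integrating $g\leq h\circ t$ against a measure
feasible for $\Primal(x)$ shows that $V(x)\leq h(x)$. Together with the
feasibility of $Q_x$, this gives
\begin{equation}\label{eq:chain}
\ell(x)\leq V(x)\leq h(x)\qquad\text{for all }x\in U.
\end{equation}
By Step~1 we may take $h=\ell$, so $V=\ell$ on $U$. By \eqref{eq:chain},
$(\lambda,\nu)$ minimizes $\Dual(x)$ for every $x\in U$. If $(\lambda',\nu')$ is
also a minimizer at some $x\in U$, then the affine function $h-\ell$ is
nonnegative on the open set $U$ and vanishes at $x$. It is therefore identically
zero, and $(\lambda',\nu')=(\lambda,\nu)$.
\end{proof}

\section{Proof of the inference result}

\thmnormal*

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Take $N$ large throughout. By Theorem~\ref{thm:linear}, $\Dual(b^N(P^N))$ has a
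unique minimizer. Assumption~\ref{ass:moments} then gives $b^N(P^N)=b$ and
$\lambda(b)=\lambda$. In particular $b$ is nondegenerate. Let $U$ be the open set
that Theorem~\ref{thm:linear} provides for $b$. It does not depend on $N$.

\medskip\noindent\textbf{Step 1: Reduction to sample means.}
By Lemma~\ref{lem:moments}, the choices of the $n_a$ units facing $a$ are i.i.d.\
with mass function $y\mapsto p_{a,y}(b)$, and the samples for different menus are
independent. These mass functions do not depend on $N$, and
$p_{a(l),y(l)}(b)=b_l$. Define
\[
f_a(y)=\sum_{l\colon a(l)=a}\lambda_l\,\mathbf{1}\{y=y(l)\}.
\]
The $y(l)$ in this sum are distinct. So, for the sample facing $a$, the function
$f_a$ has population mean $m_a=\sum_{l\colon a(l)=a}\lambda_lb_l$, population
variance $v_a(b,\lambda)$, and sample mean
$\hat m_a=\sum_{l\colon a(l)=a}\lambda_l\hat b_l$. On the event
$\{\hat b\in U\}$, Lemma~\ref{lem:moments} and Theorem~\ref{thm:linear} show that
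the estimation error is $V(\hat b)-V(b)=\lambda^\top(\hat b-b)$ and that
$\lambda(\hat b)=\lambda$. On this event, therefore,
\begin{align}
\sqrt N\big\{\tilde\Psi^{+,N}(P_N)-\Psi^{+,N}(P^N)\big\}
&=\sum_{a\in\Dcal}\frac{\sqrt{n_a}\,(\hat m_a-m_a)}{\sqrt{e^N(a)}},
\label{eq:num}\\
\sigma_N^2(P_N)&=\sum_{a\in\Dcal}\frac{v_a(\hat b,\lambda)}{e^N(a)}.
\label{eq:den}
\end{align}

\medskip\noindent\textbf{Step 2: Passage to the limit.}
By Assumption~\ref{ass:design}, every $n_a$ tends to infinity, so $\hat b\to b$
in probability by the law of large numbers. Hence $\{\hat b\in U\}$ has
probability tending to one. Since $v_a$ is a polynomial, the right-hand side of
\eqref{eq:den} tends in probability to $\sigma^2$, which is positive by
Assumption~\ref{ass:variance}. The finitely many terms on the right-hand side of
\eqref{eq:num} are independent. By the i.i.d.\ central limit theorem, the term
indexed by $a$ converges in distribution to $\Ncal(0,v_a(b,\lambda)/e(a))$, so
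their sum converges to $\Ncal(0,\sigma^2)$. Slutsky's theorem completes the
proof.
\end{proof}

\end{document}
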